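# A Short Proof of the Global Solvability of the Regularized Structured Total Least Squares Problem with Simultaneously Diagonalizable Structure

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a square linear system $\mathbf{Ax}\approx\mathbf b$ with noisy real or complex data. The regularized structured total least squares (RSTLS) problem asks for a small structured correction of the data that makes the system consistent, with a quadratic penalty on the solution. Beck, Ben-Tal and Kanzow proved that this nonconvex problem can be solved globally when one fixed unitary matrix diagonalizes the model, correction and regularization matrices. We give a shorter proof of their result. After diagonalization and an explicit minimization over corrections and phases, the substitution $t=|x|^2/(1+|x|^2)$ leaves a separable *convex* problem. Strict unimodality, the criterion for a unique solution, and strong duality for the constrained version (with a positive bound) then follow without differentiation. The absence of a duality gap is obtained even for singular $\mathbf A$.

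## 1 Introduction

When both sides of a system $\mathbf{Ax}\approx\mathbf b$ are noisy, the total least squares (TLS) approach minimizes $\|\mathbf E\|^2+\|\mathbf w\|^2$ subject to $(\mathbf A+\mathbf E)\mathbf x=\mathbf b+\mathbf w$. In image deblurring, $\mathbf E$ should have the same structure as $\mathbf A$, and ill-conditioning calls for a penalty or a bound on $\|\mathbf{Lx}\|^2$. The penalty gives the RSTLS problem, and the bound gives its constrained version (CSTLS). Under periodic boundary conditions, or reflexive ones with a symmetric blur, the matrices involved are simultaneously diagonalizable (SD) by a Fourier or cosine transform [5]. Local methods for these cases were developed in [6, 7].

The global solution for SD structures is due to Beck, Ben-Tal and Kanzow [2]. Their main result has three parts.

1. The RSTLS problem splits into single-variable problems [2, Theorem 3.1].
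2. Each of these reduces to a real problem that is strictly unimodal, except in one degenerate case [2, Lemmas 4.1 and 4.2].
3. An explicit condition on the data characterizes when there is exactly one solution [2, Theorem 4.1].

From this they derive strong duality for the CSTLS problem when $\mathbf A$ is nonsingular and the dual has a positive maximizer [2, Theorem 6.2].

Their proof of unimodality establishes quasiconvexity through level sets, obtains uniqueness by counting the roots of a quartic, and then evaluates a second derivative at every stationary point. Their proof of duality bounds the solutions locally uniformly in the multiplier and applies a differentiability theorem for dual functions.

We replace these arguments by the identity
$$
\frac{(|a||x|-|b|)^2}{1+|x|^2}+|c|^2|x|^2
=|b|^2+(|a|^2-|b|^2)t-2|ab|\sqrt{t(1-t)}+\frac{|c|^2t}{1-t},
\qquad t=\frac{|x|^2}{1+|x|^2},
$$
in which every term on the right is convex in $t$. Since the penalty and the remaining terms are convex separately, the identity also settles the constrained problem.

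Several ingredients are known. The diagonalization, the elimination of $\mathbf E$ and the choice of phase are taken from [2], with the Fourier decomposition going back to [6]; we reprove them. The substitution combines the squared variables of Ben-Tal and Teboulle [3] with a normalization of the Charnes–Cooper type [4]. Both devices are surveyed in [9, Sections 2.6 and 2.7].

The closest other work concerns unstructured TLS with the penalty $\rho\|\mathbf x\|^2$, which includes the real single-variable problem. Beck and Ben-Tal [1] proved a unimodality result for it. Yang, Xia, Wang and Peng [10] showed that it has hidden convexity, by way of an S-lemma and a semidefinite reformulation (see also [9, Section 4.3]). We use none of these results, and we know of no earlier application of the above substitution to the structured problem.

Section 2 states the problems. Sections 3 and 4 contain the whole proof of the main result. Sections 5 and 6 recover the theorems of [2] on real solutions and on duality, the latter under weaker assumptions. Section 7 describes the resulting algorithms.

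### 1.1 Notation

The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$. A bar denotes entrywise conjugation and a star the conjugate transpose. Vector norms are Euclidean and matrix norms are Frobenius. For $z\neq0$ we put $\operatorname{sgn}z=z/|z|$. A function on an interval is *strictly unimodal* if it has a minimizer, decreases strictly up to that point, and increases strictly after it.

## 2 Problem Formulation

Fix a unitary $\mathbf Q\in\mathbb F^{n\times n}$, and let
$$
\mathcal L_{\mathbf Q}=\{\mathbf Q^*\operatorname{diag}(\mathbf r)\mathbf Q:\mathbf r\in\mathbb F^n\}.
$$
Throughout, $\mathbf b\in\mathbb F^n$ and
$$
\mathbf A=\mathbf Q^*\operatorname{diag}(\boldsymbol\alpha)\mathbf Q,\qquad
\mathbf L=\mathbf Q^*\operatorname{diag}(\mathbf l)\mathbf Q,\qquad \boldsymbol\alpha,\mathbf l\in\mathbb F^n .
$$
For any vector $\mathbf v$ we write $\hat{\mathbf v}=\mathbf{Qv}$. A triple $(\mathbf E,\mathbf x,\mathbf w)\in\mathcal L_{\mathbf Q}\times\mathbb F^n\times\mathbb F^n$ is *admissible* if $(\mathbf A+\mathbf E)\mathbf x=\mathbf b+\mathbf w$. Given $\rho\ge0$ and $\gamma>0$, the two problems, both over admissible triples, are
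$$
\begin{aligned}
\text{(RSTLS):}\quad&\min\ \|\mathbf E\|^2+\|\mathbf w\|^2+\rho\|\mathbf{Lx}\|^2,\\
\text{(CSTLS):}\quad&\min\ \|\mathbf E\|^2+\|\mathbf w\|^2\quad\text{s.t.}\quad\|\mathbf{Lx}\|^2\le\gamma .
\end{aligned}
$$

## 3 Decomposition for SD Structures

For $\mathbf t\in T=[0,1)^n$, define
$$
\Phi(\mathbf t)=\sum_{i=1}^n\Big(|\alpha_i|\sqrt{t_i}-|\hat b_i|\sqrt{1-t_i}\Big)^2,
\qquad
\Psi(\mathbf t)=\sum_{i=1}^n\frac{|l_i|^2t_i}{1-t_i}.
$$

**Lemma 3.1** *Let $(\mathbf E,\mathbf x,\mathbf w)$ be admissible, with $\mathbf E=\mathbf Q^*\operatorname{diag}(\mathbf r)\mathbf Q$, and put $t_i=|\hat x_i|^2/(1+|\hat x_i|^2)$. Then $\|\mathbf{Lx}\|^2=\Psi(\mathbf t)$ and*
$$
\|\mathbf E\|^2+\|\mathbf w\|^2\ \ge\ \sum_{i=1}^n\frac{|\alpha_i\hat x_i-\hat b_i|^2}{1+|\hat x_i|^2}\ \ge\ \Phi(\mathbf t).\tag{3.1}
$$
*The first inequality is an equality if and only if*
$$
r_i=-\frac{\overline{\hat x_i}\,(\alpha_i\hat x_i-\hat b_i)}{1+|\hat x_i|^2}\quad\text{for all } i.\tag{3.2}
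$$
*The second is an equality if and only if, for all $i$,*
$$
\hat x_i=z_i\sqrt{\frac{t_i}{1-t_i}},\qquad\text{where } z_i\in\mathbb F,\ |z_i|=1,\ \text{and } z_i=\operatorname{sgn}(\bar\alpha_i\hat b_i)\text{ if }\alpha_i\hat b_i\ne0.\tag{3.3}
$$

**Proof:** Since $\mathbf Q$ is unitary,
$$
\|\mathbf{Lx}\|^2=\sum_i|l_i|^2|\hat x_i|^2=\Psi(\mathbf t),\qquad
\|\mathbf E\|^2+\|\mathbf w\|^2=\sum_i(|r_i|^2+|\hat w_i|^2).
$$
Admissibility means that $\alpha_i\hat x_i-\hat b_i=\hat w_i-\hat x_ir_i$ for every $i$. The Cauchy–Schwarz and triangle inequalities therefore give
$$
|r_i|^2+|\hat w_i|^2\ge\frac{|\alpha_i\hat x_i-\hat b_i|^2}{1+|\hat x_i|^2}
\ge\frac{(|\alpha_i||\hat x_i|-|\hat b_i|)^2}{1+|\hat x_i|^2}
=\Big(|\alpha_i|\sqrt{t_i}-|\hat b_i|\sqrt{1-t_i}\Big)^2 .
$$
The first step is tight exactly when $(r_i,\hat w_i)=\kappa(-\overline{\hat x_i},1)$ for some scalar $\kappa$. By admissibility $\kappa=(\alpha_i\hat x_i-\hat b_i)/(1+|\hat x_i|^2)$, so this is (3.2). The second step is tight exactly when $\alpha_i\hat x_i\overline{\hat b_i}$ is real and nonnegative, which is (3.3). Summing over $i$ completes the proof. $\square$

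Call an admissible triple satisfying (3.2) and (3.3) a *lift* of $\mathbf t$. Every $\mathbf t\in T$ has a lift: choose $\mathbf x$ by (3.3), then $\mathbf E$ by (3.2), and set $\mathbf w=(\mathbf A+\mathbf E)\mathbf x-\mathbf b$.

**Theorem 3.1**

*(i). An admissible triple solves (RSTLS) if and only if (3.2) holds and each $\hat x_i$ solves*
$$
\min_{x\in\mathbb F}\left\{\frac{|\alpha_ix-\hat b_i|^2}{1+|x|^2}+\rho|l_i|^2|x|^2\right\}.\tag{3.4}
$$
*(ii). Problems (RSTLS) and (CSTLS) have the same infima as*
$$
\min_{\mathbf t\in T}\{\Phi(\mathbf t)+\rho\Psi(\mathbf t)\}
\qquad\text{and}\qquad
\min_{\mathbf t\in T}\{\Phi(\mathbf t):\Psi(\mathbf t)\le\gamma\},\tag{3.5}
$$
*respectively. Their solutions are exactly the lifts of the solutions of the corresponding problem in (3.5).*

**Proof:** For fixed $\mathbf x$, the first bound in (3.1) is attained, precisely by (3.2). This gives (i). For fixed $\mathbf t$, the value $\|\mathbf{Lx}\|^2=\Psi(\mathbf t)$ is fixed, and the bound $\Phi(\mathbf t)$ is attained, precisely by the lifts of $\mathbf t$. This gives (ii). $\square$

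## 4 Solution and Analysis of the RSTLS Problem

### 4.1 The Single-Variable Problem

Put $c_i=\sqrt\rho\,|l_i|$. Then $\Phi(\mathbf t)+\rho\Psi(\mathbf t)=\sum_iG_i(t_i)$, where $G_i$ is the function
$$
G(t)=|b|^2+(|a|^2-|b|^2)t-2|ab|\sqrt{t(1-t)}+\frac{c^2t}{1-t},\qquad 0\le t<1,\tag{4.1}
$$
with $(a,b,c)=(\alpha_i,\hat b_i,c_i)$.

**Lemma 4.1** *Let $a,b\in\mathbb F$ and $c\ge0$.*

*(i). $G$ is convex, and strictly convex if $c>0$.*

*(ii). If $(a,c)\ne(0,0)$, then $G$ has a unique minimizer $t^*$ and is strictly unimodal. If $a=c=0$, then $G$ has no minimizer when $b\ne0$ and is constant when $b=0$.*

*(iii). If $ab=0$, then $0$ minimizes $G$ if and only if $|b|^2\le|a|^2+c^2$.*

**Proof:** (i). The graph of $\sqrt{t(1-t)}$ is an upper semicircle, so this function is concave. The function $t/(1-t)=1/(1-t)-1$ is strictly convex.

(ii). If $c>0$, then $G$ is continuous, strictly convex, and tends to $\infty$ as $t\to1$. It thus has a unique minimizer. If $c=0$, then $G(t)=(|a|\sqrt t-|b|\sqrt{1-t})^2$. For $a\neq0$ this vanishes exactly at $|b|^2/(|a|^2+|b|^2)<1$, and for $a=0$ it equals $|b|^2(1-t)$.

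A convex function with a unique minimizer $t^*$ is strictly unimodal, because for $t\ne t^*$ and $0\le\theta<1$,
$$
G(\theta t+(1-\theta)t^*)\le\theta G(t)+(1-\theta)G(t^*)<G(t).
$$

(iii). Here $G(t)-G(0)=t\,\big(|a|^2-|b|^2+c^2/(1-t)\big)$. The infimum of the second factor over $(0,1)$ is $|a|^2-|b|^2+c^2$. $\square$

### 4.2 Global Solution, Uniqueness and Attainment

To state the main theorem in the variable $y=|x|^2$ used in [2], let
$$
g_i(y)=G_i\Big(\frac y{1+y}\Big)=\frac{(|\alpha_i|\sqrt y-|\hat b_i|)^2}{1+y}+c_i^2y,\qquad y\ge0 .
$$

**Theorem 4.1** *Consider (RSTLS) in the setting of Section 2, with $\rho\ge0$ and $c_i=\sqrt\rho\,|l_i|$.*

*(i). The solutions are exactly the admissible triples that satisfy (3.2) and $\hat x_i=z_i\sqrt{y_i}$ for all $i$, where $y_i$ minimizes $g_i$ and $z_i$ is as in (3.3).*

*(ii). Each $g_i$ is quasiconvex. It has a unique minimizer if and only if $(\alpha_i,c_i)\ne(0,0)$, and it is then strictly unimodal. If $c_i>0$, the minimizer is at most $|\hat b_i|^2/c_i^2$.*

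*(iii). A solution exists if and only if $\hat b_i=0$ whenever $\alpha_i=c_i=0$.*

*(iv). Exactly one solution exists if and only if, for every $i$,*
$$
\alpha_i\ne0\qquad\text{or}\qquad \big(c_i\ne0\ \text{ and }\ |\hat b_i|\le c_i\big).
$$

**Proof:** The map $y\mapsto y/(1+y)$ is an increasing bijection from $[0,\infty)$ to $[0,1)$. It therefore matches the minimizers of $g_i$ and $G_i$, and preserves quasiconvexity and strict unimodality. Parts (i)–(iii) now follow from Theorem 3.1 (ii) and Lemma 4.1, with the bound given by $c_i^2y_i\le g_i(y_i)\le g_i(0)=|\hat b_i|^2$.

For (iv), distinct points of $T$ have distinct lifts. So we need a unique optimal $\mathbf t$, and this $\mathbf t$ must have a unique lift. The first requirement says that $(\alpha_i,c_i)\ne(0,0)$ for all $i$. By (3.3), the second says that $t_i=0$ whenever $\alpha_i\hat b_i=0$. By Lemma 4.1 (iii), this is automatic when $\hat b_i=0$, and it means $|\hat b_i|\le c_i$ when $\alpha_i=0$. $\square$

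Theorems 3.1 and 4.1 contain all three parts of the main result of [2].

**Remark 4.1** The condition $\operatorname{Null}(\mathbf A)\cap\operatorname{Null}(\mathbf L)=\{\mathbf 0\}$ says that no index has $\alpha_i=l_i=0$. For $\rho>0$ it is thus sufficient for the existence of a solution, and necessary for the existence of exactly one. If $\mathbf A$ is nonsingular, there is exactly one solution for every $\rho\ge0$. This recovers [2, Theorem 4.2].

## 5 Real Solutions for Circulant Structures

Circulant structures are diagonalized by the unitary Fourier matrix $\mathbf F_n$, so we have $\mathbb F=\mathbb C$ even for real data. Conjugating $\mathbf F_n$ permutes its rows: if they are numbered from zero, row $k$ becomes row $-k \bmod n$. Conjugation therefore also permutes the rows of a Kronecker product of Fourier matrices. The next theorem thus covers both [2, Theorem 5.1] and the block circulant case stated in [2, Remark 5.1].

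**Theorem 5.1** *Let $\mathbb F=\mathbb C$, and suppose that $\overline{\mathbf Q}=\mathbf{PQ}$ for a permutation matrix $\mathbf P$. If $\mathbf A,\mathbf L,\mathbf b$ are real and (RSTLS) has a solution, then it has a real solution.*

**Proof:** Call $\mathbf u\in\mathbb C^n$ *symmetric* if $\bar{\mathbf u}=\mathbf{Pu}$. We have
$$
\overline{\mathbf Q^*\mathbf u}=\mathbf Q^*\mathbf P^T\bar{\mathbf u},\qquad
\overline{\mathbf Q^*\operatorname{diag}(\mathbf u)\mathbf Q}=\mathbf Q^*\operatorname{diag}(\mathbf P^T\bar{\mathbf u})\mathbf Q .
$$
Hence each of $\mathbf Q^*\mathbf u$ and $\mathbf Q^*\operatorname{diag}(\mathbf u)\mathbf Q$ is real exactly when $\mathbf u$ is symmetric. In particular $\boldsymbol\alpha,\mathbf l,\hat{\mathbf b}$ are symmetric, so indices matched by $\mathbf P$ have the same function $G_i$.

Let $t_i$ be the smallest minimizer of $G_i$, and take $z_i=1$ wherever (3.3) leaves a choice. Then $\hat{\mathbf x}$ is symmetric by (3.3), and $\mathbf r$ is symmetric by (3.2). This lift is therefore real, and it is optimal by Theorem 3.1. $\square$

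## 6 Solution of the CSTLS Problem

For $\lambda\ge0$, the dual function of (CSTLS) is
$$
q(\lambda)=\inf\big\{\|\mathbf E\|^2+\|\mathbf w\|^2+\lambda(\|\mathbf{Lx}\|^2-\gamma)\big\}
=\inf_{\mathbf t\in T}\big\{\Phi(\mathbf t)+\lambda(\Psi(\mathbf t)-\gamma)\big\}.
$$
The first infimum is over admissible triples, and the second equality is Theorem 3.1 (ii). Both $\Phi$ and $\Psi$ are convex, by Lemma 4.1 (i) with $c=0$ and with $a=b=0$, respectively. The classical perturbation argument of convex programming [8] now applies, and we give it in full.

**Theorem 6.1 (Strong duality)** *Consider (CSTLS) in the setting of Section 2, with $\gamma>0$.*

*(i). The function $q$ attains its maximum over $[0,\infty)$, and this maximum equals the infimum of (CSTLS).*

*(ii). (CSTLS) has a solution if and only if $\hat b_i=0$ whenever $\alpha_i=l_i=0$.*

*(iii). Let $\lambda^*\ge0$ maximize $q$. Then every solution of (CSTLS) solves (RSTLS) with $\rho=\lambda^*$. If $\mathbf A$ is nonsingular, these two problems have the same unique solution.*

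**Proof:** (i). For $u\ge0$, let $v(u)=\inf\{\Phi(\mathbf t):\mathbf t\in T,\ \Psi(\mathbf t)\le u\}$. The infimum of (CSTLS) is $v(\gamma)$. The function $v$ is nonincreasing and takes values in $[0,\Phi(\mathbf 0)]$. It is convex because $\Phi$ and $\Psi$ are. Hence it has a supporting line of some slope $-\lambda\le0$ at the interior point $\gamma$. For every $\mathbf t\in T$,
$$
\Phi(\mathbf t)\ge v(\Psi(\mathbf t))\ge v(\gamma)-\lambda(\Psi(\mathbf t)-\gamma),
$$
so $q(\lambda)\ge v(\gamma)$. Conversely, restricting the infimum that defines $q$ to $\Psi(\mathbf t)\le\gamma$ shows that $q\le v(\gamma)$ on $[0,\infty)$.

(ii). Consider the second problem in (3.5). The variables $t_i$ with $l_i\ne0$ range over a nonempty closed subset of the compact box with sides $[0,\gamma/(\gamma+|l_i|^2)]$, so their part of $\Phi$ attains its minimum. The other variables do not enter the constraint. For them, Lemma 4.1 (ii) with $c=0$ gives the stated criterion.

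(iii). A solution of (CSTLS) satisfies
$$
q(\lambda^*)\le\|\mathbf E\|^2+\|\mathbf w\|^2+\lambda^*(\|\mathbf{Lx}\|^2-\gamma)\le v(\gamma)=q(\lambda^*),
$$
so it solves (RSTLS) with $\rho=\lambda^*$. If $\mathbf A$ is nonsingular, then (CSTLS) has a solution by (ii), while (RSTLS) has only one by Theorem 4.1 (iv). $\square$

The case of nonsingular $\mathbf A$ and $\lambda^*>0$ is [2, Theorem 6.2].

## 7 Implementation

The preceding proofs do not depend on this section, which shows how to compute the solutions by bisection.

### 7.1 The RSTLS Problem

Consider one instance of (3.4), with data $(a,b,c)=(\alpha_i,\hat b_i,c_i)$ and $(a,c)\ne(0,0)$. If $b=0$, its solution is $0$. If $c=0$, its solution is $b/a$. Otherwise, the optimal modulus $s^*$ lies in $[0,|b|/c]$ by Theorem 4.1 (ii). Differentiating (4.1) gives, for $s>0$,
$$
h(s):=G'\Big(\frac{s^2}{1+s^2}\Big)=|a|^2-|b|^2+|ab|\Big(s-\frac1s\Big)+c^2(1+s^2)^2 .
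$$
Since $G$ is strictly convex, $s^*\le s$ if and only if $h(s)\ge0$. Thus $k$ bisection steps enclose $s^*$ in an interval of length $2^{-k}|b|/c$. The phase is given by (3.3), and finally $\mathbf x=\mathbf Q^*\hat{\mathbf x}$.

**Example:** For $(a,b,c)=(2,5,1)$, the data of [2, Example 1], we have $h(s)=-21+10(s-1/s)+(1+s^2)^2$. Its positive zero is $s^*\approx1.5606$, which agrees with the solution reported there.

### 7.2 The CSTLS Problem

Let $\mathbf A$ be nonsingular. Denote by $\mathbf x_\lambda$ and $\mathbf t(\lambda)$ the unique optimal $\mathbf x$ and $\mathbf t$ for $\rho=\lambda\ge0$, and put $d(\lambda)=\|\mathbf{Lx}_\lambda\|^2-\gamma$.

The $i$-th term of $\Phi$ vanishes only at $\tau_i=|\hat b_i|^2/(|\alpha_i|^2+|\hat b_i|^2)<1$, and the penalty is nondecreasing in $t_i$. Hence $t_i(\lambda)\in[0,\tau_i]$. As $\mu\to\lambda$, every limit point of $\mathbf t(\mu)$ minimizes $\Phi+\lambda\Psi$ and so equals $\mathbf t(\lambda)$. It follows that $\mathbf t(\lambda)$, $\mathbf x_\lambda$ and $d(\lambda)$ are continuous in $\lambda$.

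Using the solution for each of $\lambda,\mu$ as a trial point for the other gives
$$
(\mu-\lambda)\,d(\mu)\le q(\mu)-q(\lambda)\le(\mu-\lambda)\,d(\lambda).
$$
Therefore $d$ is nonincreasing and $q'=d$ (one-sidedly at $0$). Since $q(0)\ge0$ and $q(\lambda)\le\|\mathbf b\|^2-\lambda\gamma$, every maximizer of $q$ lies in $[0,\|\mathbf b\|^2/\gamma]$. Bisection of this interval according to the sign of $d$ converges to a maximizer, at the cost of one RSTLS problem per step. By continuity and Theorem 6.1 (iii), the corresponding vectors $\mathbf x_\lambda$ converge to the optimal $\mathbf x$ of (CSTLS).
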